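# Exact Conformal Candidate Cleaning and Rational Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial label only says that the correct class lies in a set of candidates. Conformal candidate cleaning prunes these sets with a set predictor calibrated without ground truth. When labels are observed, set predictors can have coverage exactly $1-\alpha$ at every sample size and asymptotically minimal size. We study when this remains possible with partial labels from an unknown mechanism. For a finite feature space and an arbitrary model, we determine the smallest asymptotic size compatible with exact coverage. It is attained by a pruning algorithm whose true coverage is a martingale. At a law with positive and pairwise distinct posteriors, this size equals the oracle size at all levels if and only if the label distribution is a rational function of the observed distribution. The excess size is then exponentially small at all but finitely many levels. Identifiability alone does not suffice: in polynomial models, an exact predictor must also cover under every complex solution of the model equations. For features in $\mathbb R^d$ and polynomial families of instance-independent mechanisms, this is the only obstruction, for almost every mechanism and under full-rank conditions. For instance-dependent proper mechanisms on finite feature spaces, with singleton candidate sets allowed, we obtain a dichotomy. Hierarchical families of candidate sets allow minimal sets with zero coverage error, while for every other family minimality forces a worst-case coverage error of at least $n^{-1/2-o(1)}$.

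## 1 Introduction

Annotators often cannot name the class of an instance but can narrow it down. Partial-label learning (PLL; Cour et al., 2011) trains classifiers from the resulting candidate sets. Fuchs and Kalinke (2025) propose to shrink these sets by intersecting them with conformal prediction sets. As true labels are unavailable, they calibrate on pseudo-labels. Their coverage bound contains error terms with unknown constants, and they leave the minimality of their sets open.

Behind this lies a more basic question. With observed labels, randomized conformal prediction has coverage *exactly* $1-\alpha$ for every distribution and sample size (Vovk et al., 2005). With a consistent score, it also approaches the smallest possible size (Sadinle et al., 2019). For which ways of generating candidates can both properties be kept?

One might expect the answer to be: whenever the label distribution is identifiable. This is false. What matters is whether the label distribution can be computed from the observed one with the four arithmetic operations.

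Our **contributions** are the following.

- *Algorithm.* We give a gradual pruning procedure that is exact in every model and at every sample size. On finite feature spaces, no exact predictor is asymptotically smaller at any law (Theorem 4.2).
- *Characterization.* On finite feature spaces and at tie-free laws, exactness is compatible with the oracle size at all levels if and only if the label law is rational (Theorem 4.4). For polynomial models, we compute the optimal size at almost every parameter. This includes continuous features with instance-independent mechanisms, under full-rank conditions (Theorems 4.5 and 4.6).
- *Candidate generation.* On finite feature spaces, two common instance-dependent models behave in opposite ways. Independently added wrong labels give a rational model wherever the posteriors are positive. Under unrestricted proper mechanisms, every exact predictor is as large as blind guessing. We characterize the families of candidate sets that restore minimality (Theorems 4.7 and 4.8, Proposition 4.9).

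**Structure of the paper.** Section 2 fixes notation, Section 3 reviews earlier work, and Section 4 presents the results. Appendix A contains the proofs, and Appendix B states the external results that they use. The paper is theoretical and has no experiments.

## 2 Notations

The feature space $\mathcal X$ is a finite set or $\mathbb R^d$, and $\mathcal Y=[k]$ with $k\ge3$. A *model* $\mathcal M$ is any set of laws $\theta$ of a triple $(X,S,Y)$ with $Y\in S\subseteq\mathcal Y$. We write $P=P_\theta$ for the law of the observed pair $(X,S)$ and $Q=Q_\theta$ for the law of $(X,Y)$. The data are $n$ independent draws from $P$.

A *rule* is a measurable function $\varphi:\mathcal X\times\mathcal Y\to[0,1]$. It gives the set $C(x)=\{y:U\le\varphi(x,y)\}$, where $U$ is an independent uniform variable on $[0,1]$. Its coverage and size are
$$Q(\varphi)=\mathbb E\,\varphi(X,Y),\qquad \operatorname{size}_P(\varphi)=\mathbb E\sum_{y}\varphi(X,y).$$
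We also write $Q(u)$ for the integral of any bounded function $u$. Cleaning replaces $S$ by $S\cap C(X)$. For an instance outside the calibration data, the correct label survives with probability $Q(\varphi)$.

Fix $\alpha\in(0,1)$. The oracle size is
$$\mathrm{OPT}_\alpha(\theta)=\min\{\operatorname{size}_P(\varphi):Q(\varphi)\ge1-\alpha\}.$$
A *predictor* $\hat\varphi$ maps the data, possibly at random, to a rule. It is *exact* if
$$\mathbb E_\theta\,Q_\theta(\hat\varphi)=1-\alpha\qquad\text{for all }\theta\in\mathcal M.$$
A sequence of predictors is *minimal at $\theta$* if $\limsup_n\mathbb E_\theta\operatorname{size}_P(\hat\varphi_n)\le\mathrm{OPT}_\alpha(\theta)$. The blind rule $\varphi_0\equiv1-\alpha$ is exact and has size $(1-\alpha)k$.

We fix increasingly fine finite partitions $\Pi_1,\Pi_2,\dots$ of $\mathcal X$ that generate its Borel sets. For finite $\mathcal X$, all cells are single points. A *step function* on $\mathcal X\times\mathcal Y$ depends on $x$ only through its cell in some $\Pi_j$. For finite $\mathcal X$, we call $\theta$ *tie-free* if all $Q(x,y)$ are positive and the $k|\mathcal X|$ posteriors $Q(y\mid x)$ are pairwise distinct.

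## 3 Existing Work

### 3.1 Partial-Label Learning (PLL)

Feng et al. (2020) analyze uniformly generated candidate sets, and the analysis of Fuchs and Kalinke (2025) builds on this model. Wu et al. (2023) study *proper* mechanisms, under which a candidate set is equally likely given each of its members. In statistics this is coarsening at random, whose identification theory is due to Gill et al. (1997). Xu et al. (2021) add wrong labels with instance-dependent probabilities.

### 3.2 Set-Valued Predictions

With observed labels, the structure of valid and optimal predictors is well understood (Vovk et al., 2005; Sadinle et al., 2019; Hoff, 2023; Tibshirani et al., 2026). With partial labels, Javanmardi et al. (2023) obtain conservative sets, and Cauchois et al. (2024) guarantee that the prediction meets the candidate set. For noisy labels, Sesia et al. (2025) and Bortolotti et al. (2025) invert the noise model and add a correction of order $n^{-1/2}$. General bounds for non-monotone losses contain similar terms (Angelopoulos, 2026). To our knowledge, no earlier work characterizes when exact coverage of an unobserved label is compatible with minimal size.

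### 3.3 Related Ideas

Several of our ingredients are classical. Expectations of statistics are polynomials in the sampling law (Halmos, 1946), and Linnik (1968) studied similar tests through complex extensions. Rational functions govern exact simulation by finite automata (Mossel and Peres, 2005). Martingale walks inside a cube appear in balanced sampling (Deville and Tillé, 2004), where the constraints are known; ours are unknown. Rational identifiability is a standard notion in algebraic statistics (Sullivant, 2018). Our count of solutions for proper mechanisms is Varchenko's (1995), and Huh (2014) classifies models whose likelihood equations have one solution.

## 4 PLL with Exact Conformal Cleaning

Section 4.1 gives the algorithm and Section 4.2 the characterization. Section 4.3 shows how to compute the optimal size, and Section 4.4 treats specific mechanisms. Section 4.5 discusses scope and related work.

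### 4.1 Proposed Algorithm

We start from the blind rule and move only in directions that leave the unknown coverage unchanged on average.

A *relation* is a polynomial map $v$ from the probabilities $P(X\in A,S=s)$, $A\in\Pi_j$, to step functions on $\Pi_j$, for some $j$, such that
$$Q_\theta\big(v(P_\theta)\big)=0\qquad\text{for all }\theta\in\mathcal M.$$
Every polynomial of degree at most $m$ has a *kernel*, that is, a bounded function of $m$ observations whose expectation is the polynomial. To obtain one, replace each monomial by a product of indicators.

> **Algorithm 1: Gradual Pruning**
>
> **Input:** a pilot sample and further independent batches $\mathcal B_1,\dots,\mathcal B_R$.
>
> 1. Start at $\varphi_0\equiv1-\alpha$.
> 2. For $t=1,\dots,R$:
>    - Using only the pilot sample and earlier batches, choose a kernel $H_t$ of a relation.
>    - If $\varphi_{t-1}+H_t(b)$ fails to be a rule for some possible batch $b$, return $\varphi_{t-1}$.
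>    - Otherwise, set $\varphi_t=\varphi_{t-1}+H_t(\mathcal B_t)$.
> 3. Return $\varphi_R$.

**Lemma 4.1.** *Algorithm 1 is exact, however the kernels are chosen.*

The decision to stop is made before the next batch is read. Clipping after the update would introduce a bias.

Let $\mathcal T(P)=\{v(P):v\text{ is a relation}\}$, which is a linear space, and define
$$\mathrm{EX}_\alpha(\theta)=\inf\{\operatorname{size}_P(\varphi):\varphi\text{ is a rule and }\varphi-\varphi_0\in\mathcal T(P)\}.$$

**Theorem 4.2.** *Let $\mathcal M$ be any model.*

1. *There are instances $\hat\varphi_n$ of Algorithm 1 with $\limsup_n\mathbb E_\theta\operatorname{size}_P(\hat\varphi_n)\le\mathrm{EX}_\alpha(\theta)$ simultaneously for all $\theta\in\mathcal M$.*
2. *If $\mathcal X$ is finite, every exact predictor has expected size at least $\mathrm{EX}_\alpha(\theta)$, for all $n$ and all $\theta\in\mathcal M$.*

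On a finite feature space, one sequence is therefore asymptotically best at every law, including laws where $Q$ is not identifiable.

### 4.2 When Exact Sets Are Minimal

**Definition 4.3.** Let $\mathcal X$ be finite. The model is *rational at $\theta$* if there are a polynomial map $N$ and a polynomial $D$ such that $D(P_\theta)\ne0$ and
$$N(P_{\theta'})=D(P_{\theta'})\,Q_{\theta'}\qquad\text{for all }\theta'\in\mathcal M.\tag{1}$$

**Theorem 4.4.** *Let $\mathcal X$ be finite and $\mathcal M$ any model.*

1. *If $\mathcal M$ is rational at $\theta$, then $\mathrm{EX}_\alpha(\theta)=\mathrm{OPT}_\alpha(\theta)$ for every $\alpha$.*
2. *Conversely, let $\theta$ be tie-free. If for every $\alpha$ some sequence of exact predictors is minimal at $\theta$, then $\mathcal M$ is rational at $\theta$.*
3. *For each $\alpha$, there is one sequence of exact predictors with the following property. At every tie-free $\theta$ where $\mathcal M$ is rational,*
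$$\mathbb E_\theta\operatorname{size}_P(\hat\varphi_n)\le\mathrm{OPT}_\alpha(\theta)+Ce^{-cn},$$
*unless $\alpha$ is one of $k|\mathcal X|-1$ values determined by $\theta$. The constants $c,C>0$ depend on $\mathcal M,\theta,\alpha$.*

The algorithm never needs an unbiased estimate of the coverage itself. Write $r_a=Q(a)-(1-\alpha)$ for a rule $a$. For two rules $a,b$, the direction
$$D\,r_b\,(a-\varphi_0)-D\,r_a\,(b-\varphi_0)$$
has coverage $D(r_br_a-r_ar_b)=0$. By (1), its coefficients are polynomials in $P$. The unknown denominator thus affects only the speed of pruning.

### 4.3 The Role of Complex Solutions

For finite $\mathcal X$, a model is *polynomial* if it is indexed by a set $\Theta\subseteq\mathbb R^r$ with nonempty interior and $\zeta\mapsto(P_\zeta,Q_\zeta)$ is a polynomial map. This map is then defined on all of $\mathbb C^r$. "Almost every" refers to Lebesgue measure on the parameters.

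**Theorem 4.5.** *In a polynomial model with finite $\mathcal X$, every $\zeta\in\Theta$ satisfies*
$$\mathcal T(P_\zeta)\subseteq\{u\in\mathbb R^{\mathcal X\times\mathcal Y}:Q_{\zeta'}(u)=0\text{ for all }\zeta'\in\mathbb C^r\text{ with }P_{\zeta'}=P_\zeta\}.\tag{2}$$
*Equality holds for almost every $\zeta\in\Theta$.*

An exact predictor must therefore also be exact under explanations of the data that involve negative or complex probabilities. Generically, nothing else restricts it.

We next allow continuous features. Let $\Theta\subseteq\mathbb R^r$ have nonempty interior. Let $\mu_\zeta=(\mu_\zeta(s\mid y))_{y,s}$, $\zeta\in\Theta$, be instance-independent mechanisms whose entries are polynomials in $\zeta$. Assume that some $\mu_\zeta$ has rank $k$. Let $\mathcal M$ combine an arbitrary law $Q$ with any of these mechanisms. Define
$$\mathcal G(\zeta)=\{G\in\mathbb C^{k\times k}:G\mu_{\zeta'}=\mu_\zeta\text{ for some }\zeta'\in\mathbb C^r\},$$
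$$\mathrm{CX}_\alpha(Q,\zeta)=\inf\Big\{\operatorname{size}_P(\varphi):\mathbb E\sum_yG_{Y,y}\,\varphi(X,y)=1-\alpha\text{ for all }G\in\mathcal G(\zeta)\Big\}.$$
We say that $Q$ has *full rank* if the $k$ measures $Q(\cdot,y)$ are linearly independent.

**Theorem 4.6.** *In this model with $\mathcal X=\mathbb R^d$, every exact predictor has expected size at least $\mathrm{CX}_\alpha(Q,\zeta)$, for all $n,Q,\zeta$. For almost every $\zeta$, the following also hold.*

1. *At every full-rank $Q$, the predictors of Theorem 4.2 attain this bound asymptotically.*
2. *The bound equals $\mathrm{OPT}_\alpha$ for all $\alpha$ and all full-rank $Q$ if and only if $\mathcal G(\zeta)=\{I\}$.*

For example, suppose that $\mu_\zeta(\{y\}\mid y)>0$ for all $y$. Complex mechanisms still vanish for $y\notin s$ and have unit row sums, since these are polynomial identities. The singleton columns then force $G$ to be diagonal, and the row sums force $G=I$. This covers the uniform model of Feng et al. (2020), viewed as a constant family.

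### 4.4 Instance-Dependent Candidate Generation

In this section, $\mathcal X$ is finite. Let $\mathcal S$ be a family of nonempty candidate sets. The *proper model* $\mathcal M(\mathcal S)$ allows any $Q$ and any mechanism
$$\mathbb P(S=s\mid X=x,Y=y)=g_x(s)\,\mathbb 1\{y\in s\},\qquad s\in\mathcal S,$$
where $g_x\ge0$ and $\sum_{s\ni y}g_x(s)=1$ for every $y$. In this model, the normalized label weights used by Fuchs and Kalinke (2025) are the true posterior of $Y$ given $(X,S)$.

**Theorem 4.7.** *Assume that the indicator vectors $\mathbb 1_s$, $s\in\mathcal S$, span $\mathbb R^k$, and that some admissible $g_x$ is strictly positive on $\mathcal S$. Then $Q$ is identifiable at almost every law in $\mathcal M(\mathcal S)$. Let $\mathsf M$ be the matroid of the vectors $\mathbb 1_s$, $s\in\mathcal S\cup\{\mathcal Y\}$.*

1. *If $\mathsf M$ is series-parallel, then at almost every law $\mathrm{EX}_\alpha=\mathrm{OPT}_\alpha$ for all $\alpha$.*
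2. *Otherwise, at almost every law $\mathrm{EX}_\alpha>\mathrm{OPT}_\alpha$ for some $\alpha$.*
3. *If $\mathcal S$ contains all nonempty proper subsets of $\mathcal Y$, every exact predictor has expected size $(1-\alpha)k$, for every $n$ and at every law.*

The lower bounds so far concern exact equality. When singletons are allowed, the obstruction also survives an error of polynomial size. A family is *laminar*, or hierarchical, if any two members are nested or disjoint. Let $\mathcal I\subseteq\mathcal M(\mathcal S)$ consist of the laws with $P(x,\{y\})>0$ whenever $Q(x,y)>0$.

**Theorem 4.8.** *Let $\mathcal S$ contain all singletons, and fix any $\alpha\in(0,1)$.*

1. *If $\mathcal S$ is laminar, some sequence of exact predictors is minimal at every law in $\mathcal I$.*
2. *Otherwise, every sequence of predictors that is minimal at every law in $\mathcal I$ satisfies, for each $\eta>0$ and all large $n$,*
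$$\sup_{\theta\in\mathcal M(\mathcal S)}\big|\mathbb E_\theta Q_\theta(\hat\varphi_n)-(1-\alpha)\big|\ge n^{-1/2-\eta}.$$

A single pair of crossing candidate sets thus rules out the familiar conformal guarantee of coverage in $[1-\alpha,\,1-\alpha+O(1/n)]$ for such predictors.

**Proposition 4.9.** *Suppose that, given $(X,Y)$, each wrong label $j$ is added independently with an unknown probability $\xi_j(X)<1$ that does not depend on $Y$. This model is rational at every law with $Q>0$.*

### 4.5 Placement regarding Related Work

Theorem 4.4 of Fuchs and Kalinke (2025) concerns the Bayes label. It assumes a well-specified learner and a Bernstein condition with exponent $\beta$, and it loses order $n^{-\beta/4}$ in coverage. Our predictors cover the true label with no loss and no assumption on a learner. We address their minimality question by determining what any exact predictor can achieve. We do not show that their own predictor is minimal.

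Our results have three limits. The rules are randomized, and coverage is marginal. The lower bounds concern two-sided coverage, so they do not exclude conservative predictors whose over-coverage vanishes slowly. Finally, we make no claim of computational efficiency. Given the relations, the algorithm needs one linear program and one pass over the data, but finding the relations may be expensive.

## A Proofs

### A.1 Proof of Lemma 4.1

Keep $\varphi_t$ constant after stopping. Condition on the pilot sample and the first $t-1$ batches. This fixes both $H_t$ and the decision to continue. If $v_t$ is the relation with kernel $H_t$, the conditional mean of $Q(\varphi_t)-Q(\varphi_{t-1})$ is either zero or $Q(v_t(P))=0$. Hence $\mathbb E\,Q(\varphi_R)=Q(\varphi_0)=1-\alpha$. ∎

### A.2 Proof of Theorem 4.2

**Part 1.** The relations form a vector space of at most countable dimension. Let $v_1,v_2,\dots$ span it, with kernels $K_1,K_2,\dots$. The first $J$ kernels have a common partition, batch size $m$, and uniform bound. Let $J=J_n\to\infty$ so slowly that $J$, $m$, the bound, and the number of cells are at most $\log n$. For the finitely many $n$ where this is impossible, return $\varphi_0$.

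Split the data into a pilot part and a second part, each with $R=\lfloor n/(2m)\rfloor$ batches. Let $\hat v_j$ be the pilot average of $K_j$, and put $\gamma_n=\min(\alpha,1-\alpha)/\log n$. Choose $a\in[-J,J]^J$ to minimize the empirical size, on the pilot part, of
$$\psi_a=\varphi_0+\sum_{j\le J}a_j\hat v_j\qquad\text{subject to}\qquad\gamma_n\le\psi_a\le1-\gamma_n.$$
The choice $a=0$ is feasible. Run Algorithm 1 with $H_t=R^{-1}\sum_ja_jK_j$.

By Theorem B.2 and a union bound, with probability tending to one, all of the following are at most $n^{-1/3}$: the errors of the empirical cell probabilities, the errors $\|\hat v_j-v_j(P)\|_\infty$, and
$$\max_{t\le R}\Big\|R^{-1}\sum_{i\le t}\big(K_j(\mathcal B_i)-v_j(P)\big)\Big\|_\infty,\qquad j\le J.$$
On this event, the unstopped walk stays within $2J^2n^{-1/3}=o(\gamma_n)$ of $\varphi_0+(t/R)(\psi_a-\varphi_0)$. Every possible step also has norm $o(\gamma_n)$. For large $n$, the algorithm therefore never stops early, and its output is uniformly within $o(1)$ of $\psi_a$.

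Now fix a rule $\varphi=\varphi_0+\sum_ja_j^*v_j(P)$, with a finite sum, and $\delta\in(0,1)$. On the same event, $(1-\delta)a^*$ is feasible for large $n$. Empirical and true sizes of feasible rules differ by $o(1)$ uniformly. So the output has size at most $\operatorname{size}_P(\varphi)+\delta k+o(1)$. Since sizes never exceed $k$, the claim follows.

**Part 2.** For finite $\mathcal X$, the mean rule $\bar\varphi(P)=\mathbb E_{P^n}\hat\varphi$ is a polynomial in $P$. Exactness says that $\bar\varphi-\varphi_0$ is a relation. By linearity, the expected size is $\operatorname{size}_P(\bar\varphi(P))\ge\mathrm{EX}_\alpha(\theta)$. ∎

### A.3 Proof of Theorem 4.4

Let $L=k|\mathcal X|$ and $Q^\perp=\{u:Q(u)=0\}$. Always $\mathcal T(P)\subseteq Q^\perp$.

**Part 1.** For any function $\psi$, equation (1) shows that $D\psi-\langle N,\psi\rangle\mathbb 1$ is a relation. Since $D(P)\ne0$, we get $\psi-Q(\psi)\mathbb 1\in\mathcal T(P)$. Apply this to an oracle rule.

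**Part 2.** Sort the pairs $(x,y)$ by decreasing posterior, and let $\psi_j$ be the indicator of the first $j$ pairs. For $1\le j<L$, put $\alpha_j=1-Q(\psi_j)$. By Theorem B.1, $\psi_j$ is the unique oracle rule at level $\alpha_j$.

By Theorem 4.2, the hypothesis gives $\mathrm{EX}_{\alpha_j}(\theta)=\mathrm{OPT}_{\alpha_j}(\theta)$. The infimum defining $\mathrm{EX}$ is attained by compactness. Hence $\psi_j-Q(\psi_j)\mathbb 1\in\mathcal T(P)$. These $L-1$ vectors are linearly independent.

Choose relations $v_1,\dots,v_{L-1}$ that take these values at $P$. Let $N$ be the vector of signed maximal minors of the matrix with these columns. It is a polynomial map and is orthogonal to each $v_j$.

At any $\theta'\in\mathcal M$, either the columns are dependent and $N=0$, or their orthogonal complement is the line through $Q_{\theta'}$. In both cases, (1) holds with $D=\langle N,\mathbb 1\rangle$. Finally, $N(P)\neq0$ gives $D(P)\ne0$.

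**Part 3.** We proceed in four steps.

*Step 1: the predictor.* The polynomials $D$ for which some $N$ satisfies (1) form an ideal. By Hilbert's basis theorem, it has finitely many generators $D_i$, with numerators $N_i$. Use $D=\sum_iD_i^2$ and $N=\sum_iD_iN_i$. Then $D(P_\theta)>0$ wherever the model is rational.

From half of the data, compute the empirical law $\hat P$ and $\hat Q=N(\hat P)/D(\hat P)$. Sort the pairs by estimated posterior. Find indicators $a\le b$ of consecutive initial segments with $\hat Q(a)<1-\alpha<\hat Q(b)$. Put $\hat h=D(\hat P)\hat Q(b-a)$ and $A=8/\hat h$. If any of this is undefined, return $\varphi_0$.

For an indicator $\psi$, let $\rho_\psi$ be a kernel of $\langle N,\psi\rangle-(1-\alpha)D$. Its mean on the model is $Dr_\psi$. These finitely many kernels have a common batch size $m$ and bound $B$. Divide the remaining data into $R=\lfloor n/(2m)\rfloor$ batches, and use
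$$H_t=\eta_t\big[\rho_b\,(a-\varphi_0)-\rho_a\,(b-\varphi_0)\big],\qquad\eta_t=\min\Big\{\frac AR,\frac{u_{t-1}}{4B}\Big\}.$$
Here $u_0=1$ and $u_t=u_{t-1}-\eta_t\Delta_t$, with $\Delta_t=(\rho_b-\rho_a)(\mathcal B_t)$. Note that $u_t>0$. The mean of $H_t$ is a relation, so the predictor is exact.

Fix a tie-free $\theta$ where the model is rational, and $\alpha\notin\{\alpha_1,\dots,\alpha_{L-1}\}$. By continuity and Theorem B.2, the following hold outside an event of exponentially small probability:

- the oracle rule is $\varphi^*=a+g(b-a)$, for a fixed $g\in(0,1)$;
- $h:=D(P)Q(b-a)>0$ satisfies $4\le Ah\le16$.

Condition on such a pilot sample, and consider the unstopped process.

*Step 2: early stopping is unlikely.* Substituting the updates gives
$$\varphi_t=u_t\varphi_0+(1-u_t)\varphi^*+M_t(b-a),\tag{3}$$
where $M_0=0$ and $M_t-M_{t-1}=-\eta_t\big((1-g)\rho_a+g\rho_b\big)(\mathcal B_t)$. Since $r_{\varphi^*}=0$, the process $M_t$ is a martingale. Since $\mathbb E\Delta_t=h>0$, the process $u_t$ is a supermartingale. Both have increments of at most $2AB/R$ in absolute value.

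Let $\gamma=\frac18\min(\alpha,1-\alpha,g,1-g)$. The right side of (3) is a rule whenever $0\le u_t\le1+2\gamma$ and $|M_t|\le2\gamma$. By Theorem B.2, outside an event of exponentially small probability, $u_t\le1+\gamma$ and $|M_t|\le\gamma$ for all $t$. Once $2AB/R\le\gamma$, the algorithm then never stops early.

*Step 3: $u_R$ is small.* Let $\kappa=h^2/(64B^2)$ and $\Phi(u)=e^{\kappa Ru}-1$. Put $\lambda=\kappa R\eta_t$, so that $\lambda\le h/(4B^2)$. Hoeffding's lemma gives
$$\mathbb E[e^{-\lambda\Delta_t}\mid\text{past}]\le e^{-\lambda h+2\lambda^2B^2}\le e^{-\lambda h/2}.$$
If $\eta_t=A/R$, then $\lambda h/2\ge2\kappa$, so $\mathbb E[\Phi(u_t)\mid\text{past}]\le e^{-2\kappa}\Phi(u_{t-1})$. Otherwise, convexity of $\Phi$ and $h\le2B$ give
$$\mathbb E[\Phi(u_t)\mid\text{past}]\le\Phi\Big(\big(1-\tfrac h{8B}\big)u_{t-1}\Big)\le\big(1-\tfrac h{8B}\big)\Phi(u_{t-1})\le e^{-2\kappa}\Phi(u_{t-1}).$$
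Therefore $\kappa R\,\mathbb Eu_R\le\mathbb E\Phi(u_R)\le e^{-\kappa R}$.

*Step 4: the size.* Let $\tau>0$ be the posterior of the single pair on which $a$ and $b$ differ. The linear functional $\Lambda(\varphi)=\operatorname{size}_P(\varphi)-Q(\varphi)/\tau$ vanishes on $b-a$. By (3), $\Lambda(\varphi_R-\varphi^*)=u_R\,\Lambda(\varphi_0-\varphi^*)$.

As $\Lambda$ is bounded on rules, Steps 1–3 give $\mathbb E\Lambda(\hat\varphi_n-\varphi^*)\le Ce^{-cn}$ unconditionally. By exactness, this expectation equals the excess size. ∎

### A.4 Proof of Theorem 4.5

If $v$ is a relation, the polynomial $\zeta'\mapsto Q_{\zeta'}(v(P_{\zeta'}))$ vanishes on a real open set, and hence on $\mathbb C^r$. This proves (2).

For $P$ in the image of $\mathbb C^r$, let $\mathcal A(P)$ be the space of complex vectors $u$ with $Q_{\zeta'}(u)=0$ whenever $P_{\zeta'}=P$. Let $E(P)$ be the square reduced row echelon matrix with row space $\mathcal A(P)$. The map $E$ is first-order definable over $\mathbb C$. By Theorem B.3, it is rational on each of finitely many constructible pieces.

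The preimages of these pieces cover $\mathbb C^r$, so one of them contains a nonempty Zariski-open set $U$. On that piece, clear the denominators of $E$. Each resulting polynomial row $v$ satisfies $Q_{\zeta'}(v(P_{\zeta'}))=0$ on $U$, and hence everywhere. Its real and imaginary parts are thus relations.

For $\zeta\in U\cap\Theta$, the rows span $\mathcal A(P_\zeta)$. Every real vector in this space is then a real combination of their real and imaginary parts, which proves equality. The set $\mathbb R^r\setminus U$ has measure zero. ∎

### A.5 Proof of Theorem 4.6

**Lower bound.** Fix $G\in\mathcal G(\zeta)$ and a corresponding $\zeta'$. Both mechanisms have unit row sums, so $G\mathbb 1=\mathbb 1$. Let $\pi_j=Q(Y=j)$, and let $F_j$ be the law of $X$ given $Y=j$, chosen arbitrarily if $\pi_j=0$. Consider the laws
$$Q_w=\sum_{j,y}w_{jy}\,F_j\otimes\delta_y,$$
with $w$ in the probability simplex.

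The expected coverage of an exact predictor under $(Q_w,\zeta'')$ is a polynomial in $(w,\zeta'')$. It therefore equals $1-\alpha$ for all complex arguments with $\sum w_{jy}=1$. At $w_{jy}=\pi_jG_{jy}$ and $\zeta''=\zeta'$, the observed law is the original $P$. So the mean rule under $P$ satisfies the constraint indexed by $G$. The bound follows by linearity of the size.

**Part 1.** First restrict the model to a partition $\Pi_j$ with at least $k$ cells. It becomes a polynomial model with $P=Q\mu_\zeta$, where $Q$ is a matrix with one row per cell. Almost every $\mu_\zeta$ has rank $k$.

If $Q$ and $\mu_\zeta$ both have rank $k$, any complex factorization $P=Q'\mu_{\zeta'}$ forces $\mu_{\zeta'}$ to have the row space of $\mu_\zeta$. Hence the complex solutions are precisely $Q'=QG$ with $G\in\mathcal G(\zeta)$. By Theorem 4.5 and Fubini's theorem, for almost every $\zeta$, equality in (2) holds at some $Q$ of rank $k$.

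It then holds at every $\tilde Q$ of rank $k$. To see this, write $Q=W\tilde Q$ with $W$ invertible. Make a given relation $v$ homogeneous by multiplying its terms by powers of the total mass of $P$. Its defining identity then extends to all nonnegative matrices by scaling, and so to all real matrices. It follows that $P\mapsto W^\top v(WP)$ is a relation. Since $W^\top$ maps the right side of (2) at $Q$ onto the right side at $\tilde Q$, equality transfers.

Discard the null sets for all $j$. A full-rank $Q$ on $\mathbb R^d$ has rank $k$ on all sufficiently fine partitions. Thus $\mathcal T(P)$ contains every step function $u$ with
$$\mathbb E\sum_yG_{Y,y}\,u(X,y)=0\qquad\text{for all }G\in\mathcal G(\zeta).$$
These are finitely many real linear constraints, which we write as $\Gamma u=0$.

Let $\varphi$ be feasible for $\mathrm{CX}_\alpha$, and put $u=(1-\delta)(\varphi-\varphi_0)$ for $\delta\in(0,1)$. Let $u_j$ be its $P_X$-average over each cell of $\Pi_j$, set to zero on null cells. Then $u_j\to u$ in $L^1(P_X)$, so $\Gamma u_j\to0$.

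Fix a linear right inverse $\Gamma^+$ of $\Gamma$ restricted to step functions. Its domain is finite-dimensional, so $\Gamma^+\Gamma u_j\to0$ uniformly. The functions $\varphi_0+u_j$ are uniformly bounded away from $0$ and $1$. Hence $\varphi_0+u_j-\Gamma^+\Gamma u_j$ is feasible for $\mathrm{EX}_\alpha$ for large $j$. Letting $j\to\infty$ and then $\delta\to0$ gives $\mathrm{EX}_\alpha\le\mathrm{CX}_\alpha$.

**Part 2.** If $\mathcal G(\zeta)=\{I\}$, then $\mathrm{CX}_\alpha=\mathrm{OPT}_\alpha$. Conversely, take a full-rank $Q$ that is supported on $k$ feature values and is tie-free there. As in Section A.3, equality at all levels forces $(QG)(\psi_j)=Q(\psi_j)$ for every $j$ and every $G\in\mathcal G(\zeta)$. The total masses also agree. Therefore $QG=Q$, and $G=I$. ∎

### A.6 Proof of Theorem 4.7

The parameters $(Q,g)$ range over a polytope, and $P(x,s)=g_x(s)\sum_{y\in s}Q(x,y)$. By the positivity assumption, the affine hull of the polytope is defined by the normalization equations alone. The model is polynomial in coordinates on this hull. Fix a law in its relative interior, so that $P>0$ on $\mathcal X\times\mathcal S$.

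**Counting solutions.** We include Varchenko's (1995) argument. Summing over $s$ shows that all complex solutions have the same feature marginal. So we may treat each $x$ separately. Write $p(s)=\sum_{y\in s}p_y$ and $P_s=P(s\mid x)$. A vector $p$ with $\sum_yp_y=1$ gives a solution exactly when all $p(s)$ are nonzero and
$$\sum_{s\ni y}\frac{P_s}{p(s)}=1\qquad\text{for all }y.\tag{4}$$
Equation (4) implies
$$\sum_s P_s\,\frac{b(s)}{p(s)}=0\qquad\text{whenever }\sum_yb_y=0.\tag{5}$$
Take $b=\operatorname{Im}p$. The imaginary part of (5) is $-\sum_sP_s\,b(s)^2/|p(s)|^2$. By the spanning assumption, $b=0$, so every solution is real.

The hyperplanes $p(s)=0$ divide the real affine space $\sum_yp_y=1$ into regions. An unbounded region has a recession direction $b\neq0$ with $b(s)/p(s)\ge0$ for all $s$. This contradicts (5), so it contains no solution.

On a bounded region, $\sum_sP_s\log|p(s)|$ is strictly concave and tends to $-\infty$ at the boundary. It thus has exactly one critical point. Multiplying the Lagrange equations by $p_y$ and summing shows that the multiplier is one, so these equations are (4).

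There is therefore exactly one solution per bounded region. The region containing the open simplex has only the true solution, which proves identifiability.

**Parts 1 and 2.** By Theorem B.4, there is exactly one bounded region if and only if $\mathsf M$ is series-parallel. In that case, Theorem 4.5 gives $\mathcal T(P)=Q^\perp$ almost everywhere, which proves Part 1.

Otherwise, there is a solution $Q'\ne Q$. Any identity (1) extends to this solution, which forces $D(P)=0$. Almost every law is tie-free, so Part 2 follows from Theorems 4.2 and 4.4.

**Part 3.** Since $k\ge3$, there is a point off all hyperplanes with $p_1<0$ and all $p_y<1$. Its region lies in $\{p:p_y<1\text{ for all }y\}$, because the complements of singletons belong to $\mathcal S$. This region is bounded and differs from the simplex.

Take $P$ uniform on $\mathcal X\times\mathcal S$. The solutions of (4) are then invariant under permutations of the labels, and one of them is not uniform. Their differences thus span all vectors with sum zero. By the implicit function theorem, this remains true for nearby $P$. All these laws belong to the model, by taking the solution in the simplex.

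For such $P$, let $u\in\mathcal T(P)$. Changing the solution at one $x$ in (2) shows that $u(x,\cdot)$ is constant. Hence
$$\operatorname{size}_P(\varphi_0+u)=k\,Q(\varphi_0+u)=(1-\alpha)k.$$
The expected size of an exact predictor is a polynomial in $P$. It equals $(1-\alpha)k$ on a relatively open subset of the simplex of laws on $\mathcal X\times\mathcal S$, and so on the whole simplex. ∎

### A.7 Proof of Theorem 4.8

**Part 1.** We use a product formula of Kaplan–Meier type. View $\mathcal S\cup\{\mathcal Y\}$ as a tree under inclusion. The children of each internal node partition it. Fix $x$ and write $Q(x,s)=\sum_{y\in s}Q(x,y)$. For each node $s$, laminarity gives
$$A(s):=P(X=x,S\subseteq s)=Q(x,s)\Big(1-\sum_{t\in\mathcal S,\;t\supsetneq s}g_x(t)\Big).$$
The last factor is the same for siblings. If $s$ is a child of $t$, it follows that
$$Q(x,s)\sum_{s'\text{ child of }t}A(s')=Q(x,t)\,A(s).$$
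Apply this along the path from the root to $\{y\}$, starting from $Q(x,\mathcal Y)=P(X=x)$. We obtain a polynomial identity $D_{xy}(P)\,Q(x,y)=N_{xy}(P)$ on the whole model. Each factor of $D_{xy}$ is at least $P(x,\{y\})$.

Thus $D_{xy}\mathbb 1_{(x,y)}-N_{xy}\mathbb 1$ is a relation. At a law in $\mathcal I$, we get $\mathbb 1_{(x,y)}-Q(x,y)\mathbb 1\in\mathcal T(P)$ whenever $Q(x,y)>0$. Some oracle rule $\varphi^*$ is supported on these pairs, so $\varphi^*-\varphi_0\in\mathcal T(P)$. Theorem 4.2 completes the proof.

**Part 2.** We exhibit a kink in the map from $P$ to $Q$; compare Hirano and Porter (2012) on bias for nondifferentiable functionals. Choose $s,t\in\mathcal S$ that are neither nested nor disjoint. Rename the labels so that $1\in s\setminus t$, $2\in s\cap t$, and $3\in t\setminus s$.

Put all mass on one feature value and these three labels. Let $g(s)=g(t)=a\le\frac12$, and give the remaining mechanism mass to singletons. For $|\tau|\le\frac14$, consider the observed law
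$$P_\tau(\{1\})=P_\tau(\{3\})=\frac{1+\tau}4,\qquad P_\tau(s)=P_\tau(t)=\frac{1-\tau}4.$$
It arises from the following label laws and mechanisms:
$$\begin{aligned}\tau\ge0:&\quad p=\big(\tfrac12,\,0,\,\tfrac12\big),&&a=\tfrac{1-\tau}2;\\ \tau\le0:&\quad p=\big(\tfrac{1+\tau}2,\,-\tau,\,\tfrac{1+\tau}2\big),&&a=\tfrac12.\end{aligned}$$
The law at $\tau=0$ lies in $\mathcal I$ and has oracle size $2(1-\alpha)$.

Suppose that the worst-case coverage error is at most $\varepsilon_n=n^{-1/2-\eta}$ along a subsequence. Define the polynomials
$$f(\tau)=\tfrac12\mathbb E_\tau[\hat\varphi_n(1)+\hat\varphi_n(3)],\qquad h(\tau)=\mathbb E_\tau\hat\varphi_n(2),$$
$$F_+=f-(1-\alpha),\qquad F_-=F_++\tau(f-h).$$
Then $|F_+|\le\varepsilon_n$ on $[0,\frac14]$ and $|F_-|\le\varepsilon_n$ on $[-\frac14,0]$. In particular, $f(0)\to1-\alpha$. The expected size at $\tau=0$ is at least $2f(0)+h(0)$, so minimality gives $h(0)\to0$. Hence
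$$F_-'(0)-F_+'(0)\to1-\alpha.\tag{6}$$

For complex $z=\tau+i\sigma$ with $|\tau|\le\frac12$ and $|\sigma|\le n^{-1/2}$, summing over all samples gives
$$|f(z)|,\,|h(z)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^n\le(1+\sigma^2)^n\le e.$$
For $n\ge16$, Cauchy's estimates yield $|F_\pm^{(j)}|\le C_jn^{j/2}$ on $[-\frac14,\frac14]$.

Let $\delta=n^{-1/2-\eta/2}$. On the interval between $0$ and $\pm\delta$, the Taylor polynomial of $F_\pm$ of degree $j-1$ is bounded by $\varepsilon_n+C_j(\delta\sqrt n)^j$. Equivalence of norms on polynomials of fixed degree gives
$$|F_\pm'(0)|\le C_j'\,\frac{\varepsilon_n+(\delta\sqrt n)^j}{\delta}.$$
For fixed $j>1+1/\eta$, this tends to zero, which contradicts (6). ∎

### A.8 Proof of Proposition 4.9

We use third moments, as in unsupervised accuracy estimation (Jaffe et al., 2015). Condition on $X=x$. Write $p_j=Q(j\mid x)$, $u_j=1-\xi_j(x)$, and $W_j=\mathbb 1\{j\notin S\}$. For distinct labels $j,l,m$, conditional independence given $Y$ yields
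$$\mathbb EW_j=u_j(1-p_j),\qquad V:=\operatorname{Cov}(W_l,W_m)=-u_lu_mp_lp_m,$$
$$M:=\mathbb E\prod_{i\in\{j,l,m\}}(W_i-\mathbb EW_i)=2u_jp_jV.$$
Consequently,
$$(M+2V\,\mathbb EW_j)\,p_j=M.$$
The bracket equals $2u_jV$, which is nonzero when $Q>0$. Multiplying by $P(X=x)^4$ gives a polynomial identity of the form (1) for the coordinate $Q(x,j)$. It also holds when $P(X=x)=0$. Taking a common denominator completes the proof. ∎

## B External Results

**Theorem B.1** (Neyman–Pearson lemma; see Sadinle et al., 2019). *For finite $\mathcal X$, an oracle rule is obtained by including pairs $(x,y)$ with $Q(x,y)>0$ in order of decreasing posterior until the coverage equals $1-\alpha$, with the last pair included fractionally. At a tie-free law, it is the unique oracle rule.*

**Theorem B.2** (Hoeffding, 1963; Azuma, 1967). *If $Z\in[-b,b]$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$. If $(M_t)$ is a supermartingale with $M_0=0$ and $|M_t-M_{t-1}|\le b$, then $\mathbb P(\max_{t\le R}M_t\ge\gamma)\le e^{-\gamma^2/(2Rb^2)}$ for all $\gamma>0$.*

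**Theorem B.3** (Marker, 2002, Section 3.2). *Every subset of $\mathbb C^m$ that is first-order definable in the field $\mathbb C$ is constructible. The domain of a definable map can be partitioned into finitely many constructible sets, on each of which the map is given by rational functions with nonvanishing denominators.*

**Theorem B.4** (Zaslavsky, 1975; Brylawski, 1971). *Let $a_0,\dots,a_m$ be nonzero, pairwise nonparallel vectors spanning $\mathbb R^k$, $k\ge2$. In the affine space $\langle a_0,p\rangle=1$, the number of bounded regions cut out by the hyperplanes $\langle a_i,p\rangle=0$, $i\ge1$, equals Crapo's beta invariant of the matroid of $a_0,\dots,a_m$. This invariant equals one if and only if the matroid is series-parallel, that is, the cycle matroid of a graph obtained from two parallel edges by repeatedly subdividing or doubling edges.*
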